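\documentclass{article}
\usepackage{fullpage}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\vt}{\mathbf{t}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\sbar}{\bar{\mathbf{s}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\cp}{\mathrm{cap}}
\newcommand{\Fill}{\mathsf{Fill}}
\newcommand{\Mcut}{\mathcal{M}_{cut}}

\begin{document}

\title{The approximation guarantee of obviously strategyproof scheduling,\\ domain by domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Obviously strategyproof (OSP) mechanisms are meant for agents who cannot reason about contingencies. For scheduling $n$ related machines, their approximation guarantee has been studied on the worst domain of each size: it is about $\sqrt n$ for three types and identical jobs, and linear from four types on.

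We attach an explicit number $\kappa(D)$ to every finite domain $D$. For identical jobs and machines with common domain $D$, we prove that the best guarantee of deterministic OSP mechanisms, in the worst case over the number of jobs, is $\Theta(\kappa(D))$ whenever $n\ge\kappa(D)^2$. The hidden constants are absolute. For jobs of arbitrary sizes our upper bound grows by a factor $O(\log\log\kappa(D))$. For three types we find the tight order for \emph{every} domain and \emph{every} $n$, and we extend the known upper bound $\lceil\sqrt n\rceil+1$ from identical to arbitrary jobs.
\end{abstract}

\section{Introduction}

A strategyproof mechanism is of limited use if its participants fail to see that honesty is their best option. \citet{Li17} addressed this problem with \emph{obviously strategyproof (OSP)} mechanisms. In these mechanisms, whenever an agent moves, no outcome of a lie is better for her than any outcome of the truth. This is a strong requirement, and one would like to know how much it costs in the quality of the solution.

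Scheduling related machines is the standard test case. Here strategyproofness costs nothing, since the optimal makespan can be implemented \citep{AT01}. For OSP mechanisms and identical jobs, \citet{FMPV18} proved that the optimum remains possible when each machine has two possible types, while the tight guarantee for three types is $\sqrt n$, up to an additive constant. \citet{FV23a} later proved a lower bound of about $n/2$ for four types, and showed that with five types the trivial guarantee $n$ cannot be improved.

These lower bounds concern the worst domain of each size, and the ratio between its largest and smallest type necessarily grows with $n$. A designer, however, is given one particular domain, and her jobs need not be identical.

\paragraph{An illustrative example (three domains with the same extremes).}
Let $\Delta$ be a large power of two, and consider the domains
\[
\{1,\Delta\},\qquad \{1,\sqrt\Delta,\Delta\},\qquad \{1,2,4,\dots,\Delta\}.
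\]
The results above guarantee ratios $1$, about $\sqrt n$, and $n$. With many machines the last two bounds say little, because ignoring the types already gives ratio $\Delta$. We will see that for $n\ge\Delta$ the right answers for these two domains are $\Theta(\Delta^{1/4})$ and $\Theta(\Delta^{1/2})$. The general question is the following.
\begin{quote}
\emph{Given a domain, what is the best approximation that an OSP mechanism can guarantee on it?}
\end{quote}

\subsection{Our contribution}

All mechanisms in this paper are deterministic. Let the machines have the common domain $D=\{d_1<\dots<d_k\}$ of processing times. The \emph{cut} $r\in\{1,\dots,k-1\}$ divides $D$ between $d_r$ and $d_{r+1}$, and its two sides have widths
\[
a_r=d_r/d_1\qquad\text{and}\qquad b_r=d_k/d_{r+1}.
\]
We define $\kappa=\kappa(D)$ as the unique positive solution of
\begin{equation}\label{eq:kappa}
\kappa\int_0^{\kappa}\frac{dv}{\min_r a_r(v+b_r)}=1 .
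\end{equation}

\begin{center}
\begin{minipage}{0.85\textwidth}
{\bf Main Theorem on General Domains (informal).} {\em For identical jobs and every finite common domain $D$, the best guarantee of OSP mechanisms is $O(\kappa(D))$ and $\Omega(\min\{\kappa(D),\sqrt n\})$. Hence it is $\Theta(\kappa(D))$ whenever $n\ge\kappa(D)^2$. For arbitrary jobs, the upper bound grows by a factor $O(\min\{k,\log\log\kappa(D)\})$.}
\end{minipage}
\end{center}

The integral has a simple meaning. Suppose that $j$ machines have not been queried yet, and let $v$ be the total speed of the others divided by $j$. If a $\rho$-approximate OSP mechanism queries the next machine at cut $r$, then after a ``slow'' answer it can give her only about a fraction $\rho/(a_rj)$ of the work. The same answer may raise $v$ by about $(v+b_r)/j$. Once $v$ is well above $\rho$, the remaining machines may be too slow to help, so the fractions must add up to a constant before then. This gives the lower bound. To match it, we choose the cuts along the same trajectory. The fast machines then clinch jobs in a descending auction, and the slow ones give up jobs in an ascending auction.

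For three types we need no condition on $n$.

\begin{center}
\begin{minipage}{0.85\textwidth}
{\bf Main Theorem on Three-Value Domains (informal).} {\em For jobs of arbitrary sizes there is a $(\lceil\sqrt n\rceil+1)$-approximate OSP mechanism. For every common domain $L<M<H$ and every $n$, the best guarantee is}
\[
\Theta\left(\min\left\{\sqrt n,\ \sqrt{H/M},\ \frac{M/L}{\ln(2M/L)}\right\}\right).
\]
\end{minipage}
\end{center}

This strengthens the scheduling theorem of \citet{FMPV18} in two ways: the jobs are arbitrary, and the bound is tight on each domain. Table~\ref{tab} lists further consequences. Its last three rows show how much each additional type can cost when the \emph{spread} $\Delta=d_k/d_1$ is fixed.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Common domain of spread $\Delta$ & Best guarantee for $n\ge\Delta$\\
\midrule
Two clusters of bounded spread, any number of values & $\Theta(1)$\\
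Worst domain with three values & $\Theta\big((\Delta/\ln\Delta)^{1/3}\big)$\\
Worst domain with $k\ge3$ values, $k$ fixed & $\Theta\big((\Delta^{k-2}/\ln\Delta)^{1/(2k-3)}\big)$\\
Consecutive values within a factor $2$ & $\Theta(\sqrt\Delta)$\\
\bottomrule
\end{tabular}
\caption{Tight bounds for large $\Delta$. They hold both for identical and for arbitrary jobs.}
\label{tab}
\end{table}

Our lower bound also reaches beyond $\sqrt n$. For the domains in the last row, the best guarantee is $\Theta(\min\{n,\sqrt\Delta\})$ for all $n$ and $\Delta$, except when $\Delta$ is within a polylogarithmic factor of $n^2$; there our bounds differ by a factor $O(\ln^{2/3}n)$. For general domains with four or more values and $n<\kappa(D)^2$, we do not determine the guarantee. We have not optimized constants, and on their own worst-case domains the earlier lower bounds have better ones.

\subsection{Related work}

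The closest works are \citet{FMPV18}, whose journal version is \citep{FMPV23}, and \citet{FV23a}. From the former we take OSP two-cycle monotonicity, the idea of ordering the agents by their first query in a lower bound, and the descending-then-ascending tree used in Section~\ref{sec:three}. The latter showed that longer cycles of OSP constraints give lower bounds above $\sqrt n$, and Lemma~\ref{lem:long} is a quantitative form of that idea. It also introduced \emph{three-way greedy} mechanisms, which split a domain and treat its two sides in opposite directions. Our main mechanism has this format. What is new is the parameter $\kappa$, the adversary that leads to it, and the choice of cuts and loads that attains it.

Clinching is due to \citet{Aus04}. \citet{GMR17} used it to extend the deferred-acceptance auctions of \citet{MS20} to several levels of service. \citet{FV23b} gave explicit OSP payments for greedy and reverse greedy algorithms, and the payments in Lemma~\ref{lem:pay} are of this kind. OSP mechanisms with binary outcomes are studied by \citet{FPV21}.

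For related machines, strategyproofness is compatible with a polynomial-time approximation scheme \citep{CK13}. The first constant lower bound for OSP scheduling is due to \citet{FV17}, who also obtain optimal mechanisms when agents can be monitored. We use no monitoring.

\section{Preliminaries}

\noindent{\bf Machine scheduling.}
There are $n\ge2$ machines, each owned by an agent, and $m$ jobs of public sizes $w_1\ge\dots\ge w_m>0$. We write $W_q=w_1+\dots+w_q$. Jobs are \emph{identical} if all sizes equal $1$. The private \emph{type} $t_i>0$ of machine $i$ is her processing time per unit of load, and $s_i=1/t_i$ is her \emph{speed}. On the profile $\vt$, a mechanism assigns every job to a machine. Machine $i$ gets total load $f_i(\vt)$ and payment $p_i(\vt)$; if her true type is $t$, her utility is $p_i(\vt)-tf_i(\vt)$. The mechanism is \emph{$\rho$-approximate} if its makespan $\max_i t_if_i(\vt)$ is always at most $\rho$ times the optimal makespan $\OPT$. The mechanism may depend on the jobs. The \emph{best guarantee} for a domain is the supremum, over the job sets under consideration, of the best ratio of an OSP mechanism.

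\smallskip\noindent{\bf Obvious strategyproofness.}
We use the model of \citet{FMPV18}. A mechanism has a finite \emph{implementation tree}. At each node every agent has a \emph{current domain}, which at the root is her whole domain. An internal node queries one agent and partitions her current domain into two or more parts, one per child; it \emph{separates} types in different parts. Queries with a single possible answer are not represented in the tree. A profile is \emph{compatible} with a node if all its types lie in the current domains. Each leaf specifies a schedule and payments. The mechanism is OSP if
\begin{equation}\label{eq:osp}
p_i(\vt)-t_if_i(\vt)\ \ge\ p_i(\vt')-t_if_i(\vt')
\end{equation}
whenever $\vt$ and $\vt'$ are compatible with a node that queries $i$ and separates $t_i$ from $t'_i$. In particular, \eqref{eq:osp} holds whenever $\vt_{-i}=\vt'_{-i}$, which is strategyproofness.

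\smallskip\noindent{\bf Domains and cuts.}
Unless stated otherwise, all agents have the domain $D=\{d_1<\dots<d_k\}$ with $k\ge2$. We scale it so that $d_k=1$. The possible speeds then range from $1$ to $\Delta$. The fast side of cut $r$ has speeds at least $\Delta/a_r$, and its slow side has speeds at most $b_r$. For a nonempty set $X$ of cuts, let
\[
\psi_X(v)=\min_{r\in X}a_r(v+b_r)\qquad\text{and}\qquad \Phi_X(x)=x\int_0^x\frac{dv}{\psi_X(v)} .
\]
The function $\Phi_X$ is continuous and increasing, $\Phi_X(x)\le x^2$, and
\begin{equation}\label{eq:scale}
\Phi_X(\mu x)\ge\mu\,\Phi_X(x)\qquad\text{for all }\mu\ge1 .
\end{equation}
So $\Phi_X(x)=1$ has a unique solution $\kappa_X$, and $\kappa_X\ge1$. We drop the subscript when $X$ contains all cuts, in agreement with \eqref{eq:kappa}. We also let $\hat\kappa=\min_r\kappa_{\{r\}}$. The next lemma is proved in Appendix~\ref{apx}.

\begin{lemma}\label{lem:kappa}
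For every cut, $\kappa_{\{r\}}=\Theta\big(a_r/\ln(1+\sqrt{a_r/b_r})\big)$. Moreover,
\[
\kappa\ \le\ \hat\kappa\ \le\ \kappa\cdot\min\{k-1,\ O(\ln\ln(3\kappa))\}.
\]
\end{lemma}

\section{Conditions for obvious strategyproofness}

\subsection{Two necessary conditions}

The first condition is the two-cycle monotonicity of \citet{FMPV18}. It follows by adding \eqref{eq:osp} to the same inequality with $\vt$ and $\vt'$ exchanged.

\begin{lemma}\label{lem:two}
In an OSP mechanism, let $\vt$ and $\vt'$ be compatible with a node that queries $i$ and separates $t_i$ from $t_i'$. If $t'_i<t_i$, then $f_i(\vt)\le f_i(\vt')$.
\end{lemma}

The second condition applies to a type that has been separated from both a faster and a slower one.

\begin{lemma}\label{lem:long}
In an OSP mechanism, let $u$ be a node compatible with $\vt$ that queries $i$ and separates $t_i$ from $d_1$. Suppose that a query to $i$ at $u$, or at an ancestor of $u$, separates $t_i$ from a larger type. Then, for every $\vz_{-i}$ compatible with $u$,
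\[
(t_i-d_1)f_i(\vt)\ \le\ \sum_{r=1}^{k-1}(d_{r+1}-d_r)\,f_i(d_r,\vz_{-i}).
\]
\end{lemma}
\begin{proof}
Let $t'$ be the larger type, and let $U(t)=p_i(t,\vz_{-i})-tf_i(t,\vz_{-i})$. Note that $\vz_{-i}$ is compatible with every ancestor of $u$. Applying \eqref{eq:osp} at the two separating nodes gives
\[
p_i(\vt)-t_if_i(\vt)\ge p_i(t',\vz_{-i})-t_if_i(t',\vz_{-i})\ge U(t')
\qquad\text{and}\qquad
U(d_1)\ge p_i(\vt)-d_1f_i(\vt).
\]
Hence $(t_i-d_1)f_i(\vt)\le U(d_1)-U(t')$. Strategyproofness gives $U(d_r)-U(d_{r+1})\le(d_{r+1}-d_r)f_i(d_r,\vz_{-i})$. We sum this over all $r$ with $d_r<t'$; the other terms in the statement are nonnegative.
\end{proof}

\subsection{A sufficient condition}

Consider an implementation tree that maintains a \emph{provisional load} for each agent. This load is set just before her first query, and at the end it equals her real load.

\begin{lemma}\label{lem:pay}
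Suppose that the first query to each agent asks whether her type is at most some $d_r$, and that the following hold.
\begin{enumerate}
\item If she says yes, her provisional load never decreases, and each later query asks whether her type is the largest in her current domain.
\item If she says no, her provisional load never increases, and each later query asks whether her type is the smallest in her current domain.
\item After a yes to one of the later queries, her provisional load does not change.
\end{enumerate}
Then there are payments that make the mechanism OSP.
\end{lemma}
\begin{proof}
Start with a payment of $d_r$ times the initial provisional load. When this load changes by $\delta$, add $\theta\delta$ to the payment. Here $\theta$ is the largest type in the current domain if $\delta>0$, and the smallest if $\delta<0$. For an agent of true type $t$, the provisional utility changes by $(\theta-t)\delta$.

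Fix a query at which $t$ is in her current domain. If she is truthful from now on, $t$ stays in the current domain and all changes are nonnegative. If she lies at this query, there are three possibilities: her load is frozen; or $t$ exceeds all her remaining types and her load cannot decrease; or $t$ is below all her remaining types and her load cannot increase. In each case all changes are nonpositive. So her provisional utility at the query lies between the two sides of \eqref{eq:osp}.
\end{proof}

A truthful agent has utility at least $-W_m$ under these payments. Adding the constant $W_m$ to every payment therefore makes participation voluntary.

\section{Scheduling on a given domain}

This section proves our main result.

\begin{theorem}\label{thm:main}
Consider $n$ machines with a common finite domain.
\begin{enumerate}
\item[(i)] For $m\ge n$ identical jobs, every OSP mechanism has ratio at least $\frac1{20}\min\{\kappa,\sqrt n\}$.
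\item[(ii)] For any number of identical jobs, there is a $640\kappa$-approximate OSP mechanism.
\item[(iii)] For jobs of arbitrary sizes, there is a $640\hat\kappa$-approximate OSP mechanism.
\end{enumerate}
\end{theorem}

\subsection{Lower bound}

We prove a more general bound, which can exceed $\sqrt n$. Part (i) of Theorem~\ref{thm:main} is its case $\sigma=1$. Let $\Gamma=\sum_{r=1}^{k-1}(d_{r+1}/d_r-1)$.

\begin{theorem}\label{thm:lower}
Let $\sigma$ be a possible speed, and let $\sigma\le R\le\min\{\kappa,\sqrt{n\sigma}\}$. If $\sigma>1$, assume also that
\begin{equation}\label{eq:extra}
R\,\Gamma\,(1+\ln n)\le\Delta/\sigma-1 .
\end{equation}
Then, for $m\ge n$ identical jobs, every OSP mechanism has ratio at least $R/20$.
\end{theorem}
\begin{proof}
Suppose that an OSP mechanism has ratio $\rho<R/20$. Then $R>20$, and $R\le n$ because $R^2\le n\sigma\le nR$. We may assume that each leaf is compatible with a single profile. Indeed, appending queries to a leaf without changing its outcome preserves \eqref{eq:osp}.

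Call $f_i(\vt)/m$ the \emph{share} of machine $i$. If the total speed is $S$, the machines can complete $m$ jobs within time $(m+n)/S\le2m/S$. So, in every profile,
\begin{equation}\label{eq:share}
f_i(\vt)/m\le2\rho\,s_i/S .
\end{equation}

\emph{The profile.} We walk down from the root and fix the types one at a time. When $j$ agents are unfixed, let $Z_j$ be the total speed of the fixed agents and let $v_j=Z_j/j$; thus $v_n=0$. As long as $v_j<R$, we do the following. We follow the answers of the fixed agents until we reach a node $u_j$ that queries an unfixed agent, and we name her $j$. All unfixed agents have current domain $D$ at $u_j$. Let $\tau=1/\sigma$.
\begin{itemize}
\item If $u_j$ separates $\tau$ from a larger type, we give $j$ the type $\tau$ and call her \emph{enclosed}. This cannot happen if $\sigma=1$.
\item Otherwise, $u_j$ separates $d_r$ from $d_{r+1}$ for some $r$ with $d_{r+1}\le\tau$. We give $j$ the type $d_{r+1}$, whose speed is $b_r$, and call her \emph{capped} at cut $r$.
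\end{itemize}
All these speeds are at least $\sigma$. So whenever step $j$ is performed we have $(n-j)\sigma\le Z_j<Rj$, and hence
\begin{equation}\label{eq:j}
j>\frac{n\sigma}{R+\sigma}\ge\frac R2>10 .
\end{equation}
The process therefore stops at some $J\ge1$ with $v_J\ge R$. We give speed $1$ to the $J$ remaining agents and call the resulting profile $\vt$. Its total speed satisfies $S\ge\max\{RJ,(n-J)\sigma\}\ge n\sigma/2$. We now bound the shares in $\vt$.

\emph{The remaining agents.} By \eqref{eq:share}, their total share is at most $2\rho J/S\le2\rho/R$.

\emph{The capped agents.} Let $j$ be capped at cut $r$. Modify $\vt$ by giving type $d_r$ to $j$, and type $d_1$ to the other $j-1$ agents that are unfixed at $u_j$. The new profile is compatible with $u_j$. By Lemma~\ref{lem:two} and \eqref{eq:share}, the share of $j$ in $\vt$ is at most
\[
\frac{2\rho\,\Delta/a_r}{(j-1)\Delta}\le\frac{4\rho}{a_rj}.
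\]
For $j=J+1$ this is at most $8\rho/R$, by \eqref{eq:j}. For $j>J+1$ we have $v_{j-1}<R$. From $Z_{j-1}=Z_j+b_r$ we get $v_{j-1}+b_r=\frac j{j-1}(v_j+b_r)$, and so
\[
\frac1{a_rj}\le\frac1{a_r}\ln\frac j{j-1}=\int_{v_j}^{v_{j-1}}\frac{dv}{a_r(v+b_r)}\le\int_{v_j}^{v_{j-1}}\frac{dv}{\psi(v)} .
\]
These intervals lie in $[0,R]$ and have disjoint interiors. Since $R\le\kappa$, the capped agents with $j>J+1$ have total share at most $4\rho\,\Phi(R)/R\le4\rho/R$.

\emph{The enclosed agents.} If there are any, then \eqref{eq:extra} holds, and in particular $\tau\ne d_1$. For each of them, the path of $\vt$ has a node at which she separates $\tau$ from $d_1$. Order the enclosed agents by these nodes. By \eqref{eq:share}, the last one has share at most $2\rho\sigma/S\le4\rho/n\le4\rho/R$.

Consider an enclosed agent $i$ followed by $\ell\ge1$ others in this order. At her node, these $\ell$ agents still have $d_1$ in their current domains. Obtain $\vz_{-i}$ from $\vt_{-i}$ by changing their types to $d_1$. By \eqref{eq:share}, $f_i(d_r,\vz_{-i})/m\le2\rho/(d_r\ell\Delta)$ for all $r$. Lemma~\ref{lem:long} then gives
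\[
\Big(\frac1\sigma-\frac1\Delta\Big)\frac{f_i(\vt)}m\le\frac{2\rho\,\Gamma}{\ell\Delta}.
\]
Summing over $\ell$ and using \eqref{eq:extra}, these agents have total share at most $2\rho/R$.

Altogether the shares sum to at most $(2+8+4+4+2)\rho/R<1$, a contradiction.
\end{proof}

\subsection{Upper bound}

Our mechanism $\Mcut$ takes as parameters a number $K\ge4$ and a cut $r(j)$ for each machine $j$. We write $a(j)=a_{r(j)}$ and $b(j)=b_{r(j)}$, and we set $\lambda=80K$. Jobs have arbitrary sizes.

\smallskip\noindent\emph{Capacities.}
Let $S_q(\vs)$ be the sum of the $\min\{q,n\}$ largest entries of a speed vector $\vs$. The $q$ largest jobs occupy at most $q$ machines, which gives the standard bound
\[
\LB(\vs):=\max_{1\le q\le m}\frac{W_q}{S_q(\vs)}\le\OPT .
\]
At any point of the execution, $\sbar$ denotes the vector of the largest speeds allowed by the current domains. We define
\[
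\cp_j(s)=\lambda\,s\,\LB(s,\sbar_{-j}).
\]
Multiplying one speed by $\mu\ge1$ multiplies $S_q$ by at most $\mu$, so $\cp_j$ is nondecreasing. Also, $\LB$ is nonincreasing in every speed. Hence, for the true speeds $\vs$,
\begin{equation}\label{eq:safe}
\cp_j(s)\le\lambda\,s_j\,\OPT\qquad\text{whenever }s\le s_j .
\end{equation}

\noindent\emph{Assigning jobs.}
The unassigned jobs form the \emph{pool}. The procedure $\Fill(j,c)$, with \emph{capacity} $c$, works as follows. While the load of $j$ is below $c$ and the pool contains a job of size at most $c$, it moves a largest such job to $j$. After every move the load of $j$ is below $2c$. The \emph{offer at $c$} is the load that this procedure would give to an empty machine from the current pool.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
{\bf Mechanism $\Mcut$.}
\begin{enumerate}
\item \emph{Screening phase.} For $j=n,n-1,\dots,1$, let $c=\cp_j(\Delta/a(j))$ and ask $j$ whether her type is at most $d_{r(j)}$. If so, call her \emph{fast} and run $\Fill(j,c)$. Otherwise call her \emph{slow} and set $h_j=c/2$.
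\item \emph{Descending phase.} Initially all fast machines are active. While some machine is active, pick an active $j$ whose smallest remaining speed $s$ is minimum. Run $\Fill(j,\cp_j(s))$ and ask whether her speed is $s$. If so, she becomes inactive.
\item \emph{Ascending phase.} For each slow machine $j$ in turn, scan the possible speeds $s$ with $K<s\le b(j)$ in decreasing order. Let $c$ be the largest number $2^z$, $z\in\mathbb Z$, not exceeding $\min\{h_j,\cp_j(s)\}$, and ask whether her speed is $s$. If so, run $\Fill(j,c)$ and pass to the next machine. If she is queried in this phase and always says no, set $h_j$ to half the last value of $c$.
\item \emph{Final phase.} For each slow machine $j$ that never said yes, run $\Fill(j,\min\{h_j,\cp_j(1)\})$.
\end{enumerate}
\end{minipage}}
\end{center}

Incentives and makespan are easy to handle for all parameters. The main task will be to show that the pool ends up empty.

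\begin{proposition}\label{prop:osp}
With suitable payments, $\Mcut$ satisfies \eqref{eq:osp}. Every machine finishes her jobs by time $2\lambda\,\OPT$.
\end{proposition}
\begin{proof}
We first observe that an offer at $c'\le c/2$ never exceeds an earlier offer at $c$. Indeed, either the earlier offer is at least $c\ge2c'$, or it contains all jobs of size at most $c$ that were in the pool.

Let the provisional load of a machine at her screening query be the offer at the screening capacity. For a fast machine this becomes her real load, which then only grows. For a slow machine, let the provisional load at each ascending query be the offer at the current $c$, and in the final phase her real load. The pool and $\sbar_{-j}$ do not change between two ascending queries to $j$. So from one such query to the next, either $c$ and the offer stay the same, or $c$ drops by a factor of at least two. Her first ascending capacity and her final capacity are also at most half of the preceding one. Thus her provisional load never increases, and Lemma~\ref{lem:pay} applies.

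Every call $\Fill(j,c)$ has $c\le\cp_j(s)$ for some $s\le s_j$. By \eqref{eq:safe}, the load of $j$ is below $2\lambda s_j\OPT$.
\end{proof}

\begin{definition}\label{def:good}
Let $1\le N\le n$, and let $B$ be the sum of the $N$ largest values among $b(1),\dots,b(n)$. The parameters are \emph{good for $N$} if one of the following holds.
\begin{enumerate}
\item[(I)] All machines use the same cut, and its widths satisfy $a\le K$ and $ab\le K^2$.
\item[(II)] We have $K^2<\Delta$, and $b(j)\le K<a(j)\le K\ln(1+K)$ for all $j$. In addition, either $B\le K$, or there is an integer $J$ with $1\le J<N$ such that
\[
B\le3KJ\qquad\text{and}\qquad\sum_{j=J+1}^N\frac K{a(j)\,j}\ge\frac12 .
\]
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:feasible}
Let $w$ be the size of some job, and let $q$ be the number of jobs of size at least $w$. If the parameters are good for $N=\min\{q,n\}$, then $\Mcut$ assigns all jobs of size $w$, on every profile.
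\end{lemma}
\begin{proof}
Suppose that a job of size $w$ stays in the pool. Write $W=W_q\ge Nw$ and $S=S_q$. At all times,
\begin{equation}\label{eq:cap}
\cp_j(s)\ge\frac{\lambda Ws}{S(s,\sbar_{-j})}.
\end{equation}
Let $c_j$ be the largest capacity with which $\Fill$ is run on machine $j$, and let $x_j=c_j/W$. We claim that
\begin{equation}\label{eq:six}
\sum_{j\in I}x_j\le6\qquad\text{for every set $I$ of at most $N$ machines.}
\end{equation}
A job smaller than $w$ can be moved only by a call of capacity below $w$. So such jobs contribute less than $2w$ to any load. If $c_j\ge4w$, then the load of $j$ is at least $c_j$, and at least $c_j/2$ of it comes from jobs of size at least $w$. These capacities therefore sum to at most $2W$. The other capacities in $I$ sum to at most $4wN\le4W$. This proves \eqref{eq:six}.

\emph{The fast machines.} Let $A=\max_ja(j)$, and let $\ell$ be the minimum of $N$ and the number of fast machines. For $0\le i\le\ell$, let $F_i$ be the sum of the $i$ largest speeds of fast machines, and let $F=F_\ell$. Each such speed is at least $\Delta/A$, so $i\Delta\le AF_i$.

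Fast machines become inactive in nondecreasing order of speed. For $1\le i\le\ell$, consider the $i$-th from last, whose speed is $F_i-F_{i-1}$. At her last call to $\Fill$, only $i-1$ other machines are active. The denominator in \eqref{eq:cap} is then at most $(i-1)\Delta+F+B\le AF_{i-1}+F+B$. By \eqref{eq:six},
\[
6\ \ge\ \sum_{i=1}^{\ell}\frac{\lambda(F_i-F_{i-1})}{AF_{i-1}+F+B}\ \ge\ \int_0^F\frac{\lambda\,dz}{Az+F+B}\ =\ \frac\lambda A\ln\Big(1+\frac{AF}{F+B}\Big).
\]
That is,
\begin{equation}\label{eq:fast}
\frac{AF}{F+B}\le e^{6A/\lambda}-1 .
\end{equation}
After the descending phase, every denominator in \eqref{eq:cap} is at most $F+B$.

\emph{Case (I).} Here $A=a\le K$, $B=Nb$ and $b\le K^2$. The right side of \eqref{eq:fast} is at most $12A/\lambda$. Hence $F\le24B/\lambda\le B/K\le NK$.

Since $S\le N\Delta$ always, every screening capacity is at least
\[
\frac{\lambda W}{aN}\ge\frac{80W}N\max\Big\{1,\frac bK\Big\}.
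\]
In the ascending phase we have $K<s\le b$, so $h_j\ge40Ws/(KN)$. We also have $\cp_j(s)\ge\lambda Ws/(2Nb)\ge40Ws/(KN)$. The rounded capacity thus satisfies $c\ge20Ws/(KN)\ge20W/N$. By \eqref{eq:six}, any $N$ or fewer machines that say yes in this phase have total speed at most $NK$.

The other slow machines are then known to have speed at most $K$. So in the final phase the denominator in \eqref{eq:cap} is at most $F+NK+NK\le3NK$. This gives $\cp_j(1)\ge80W/(3N)$, and we also have $h_j\ge10W/N$. Therefore every machine has $x_j\ge10/N$, which contradicts \eqref{eq:six}.

\emph{Case (II).} The ascending phase makes no queries. The right side of \eqref{eq:fast} is at most $(1+K)^{3/40}-1\le3K/40$. Since $A>K$, we get $F\le B$, and then
\begin{equation}\label{eq:few}
\ell\Delta\le AF\le3KB/20 .
\end{equation}

Suppose first that $B\le K$. As $K^2<\Delta$, \eqref{eq:few} shows that no machine is fast. Machine $1$ is screened last. With $\alpha=\Delta/a(1)\ge1$, her screening capacity is at least $\lambda W\alpha/(\alpha+B)\ge40W$. In the final phase, $\cp_1(1)\ge\lambda W/B\ge80W$. So $x_1\ge20$, which contradicts \eqref{eq:six}.

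Otherwise let $J$ be as in Definition~\ref{def:good}. By \eqref{eq:few}, $\ell<J<N$, so fewer than $J$ machines are fast. Also, $B\le3KJ<\Delta J$. When a machine $j$ with $J<j\le N$ is screened, the denominator in \eqref{eq:cap} is at most $(j+J)\Delta+B\le3j\Delta$. Her screening capacity is thus at least $\lambda W/(3a(j)j)$. If she is slow, then in the final phase
\[
\cp_j(1)\ge\frac{\lambda W}{2B}\ge\frac{\lambda W}{6KJ}\ge\frac{\lambda W}{6a(j)j}.
\]
Whether she is fast or slow, $x_j\ge\lambda/(6a(j)j)$. Summing over $J<j\le N$ gives at least $80/12>6$, which again contradicts \eqref{eq:six}.
\end{proof}

It remains to choose the cuts. We do so by simulating the adversary of Theorem~\ref{thm:lower}.

\begin{lemma}\label{lem:cuts}
Let $X$ be a nonempty set of cuts, and let $K=4\kappa_X$. For every $N\le n$ there are cuts $r(1),\dots,r(n)$ that make the parameters good for $N$. If $|X|=1$, one choice works for all $N$.
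\end{lemma}
\begin{proof}
If some cut of $D$ has $a_r\le K$ and $a_rb_r\le K^2$, we give it to all machines. Assume that there is no such cut. Since $a_1=1$, we then have $K^2<b_1<\Delta$.

Let $Y$ be the set of cuts in $X$ with $b_r\le K<a_r\le K\ln(1+K)$. Every cut in $X\setminus Y$ has $a_rb_r>K^2$ or $a_r>K\ln(1+K)$, and therefore satisfies
\[
\frac K{a_r(v+b_r)}\le\frac1K+\frac1{(v+1)\ln(1+K)} .
\]
The right side integrates to $2$ over $[0,K]$, while $\Phi_X(K)\ge4$ by \eqref{eq:scale}. So $Y$ is nonempty and $\Phi_Y(K)\ge2$. Let the \emph{default} cut be the one in $Y$ with the smallest $b_r$, and call this value $\beta$. Since $\psi_Y\ge K\beta$, the interval $[0,\beta]$ contributes at most $1$ to $\Phi_Y(K)$. Thus $\beta<K$ and
\begin{equation}\label{eq:tail}
K\int_\beta^K\frac{dv}{\psi_Y(v)}\ge1 .
\end{equation}

If $N\beta\le K$, we give the default cut to all machines, and (II) holds with $B\le K$. Otherwise set $Z_N=N\beta$. For $j=N,N-1,\dots$, as long as $v_j:=Z_j/j$ is below $K$, give machine $j$ a cut of $Y$ attaining $\psi_Y(v_j)$, and set $Z_{j-1}=Z_j+b(j)$. Since $v_N=\beta<K$ and every $Z_j$ exceeds $K$, this stops at an index $J$ with $1\le J<N$ and $v_J\ge K$. All other machines get the default cut. Then
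\[
B\le Z_J=Z_{J+1}+b(J+1)\le K(J+1)+K\le3KJ .
\]
For $J<j\le N$ we have $v_{j-1}-v_j=(v_j+b(j))/(j-1)$. As $\psi_Y$ is increasing,
\[
\int_{v_j}^{v_{j-1}}\frac{dv}{\psi_Y(v)}\le\frac{v_{j-1}-v_j}{\psi_Y(v_j)}=\frac1{a(j)(j-1)}\le\frac2{a(j)j}.
\]
These intervals cover $[\beta,K]$, so \eqref{eq:tail} gives the last condition in (II).

If $|X|=1$, then $Y=X$, and all machines get its only cut whatever $N$ is.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is Theorem~\ref{thm:lower} with $\sigma=1$ and $R=\min\{\kappa,\sqrt n\}$. For (ii), apply Lemma~\ref{lem:cuts} to the set of all cuts and $N=\min\{m,n\}$. For (iii), apply it to a single cut attaining $\hat\kappa$. In both cases Lemma~\ref{lem:feasible} shows that all jobs are assigned. By Proposition~\ref{prop:osp}, the mechanism is OSP and has ratio at most $2\lambda=640\kappa_X$.
\end{proof}

\section{Tight bounds for families of domains}

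In this section all upper bounds hold for arbitrary jobs, and all lower bounds hold for any $m\ge n$ identical jobs.

\subsection{Three-value domains}

We first remove the assumption of identical jobs from the upper bound of \citet{FMPV18}. We keep the shape of their implementation tree and change the allocation. As in their result, the domains may differ between machines.

\begin{theorem}\label{thm:three}
For domains $D_i=\{L_i<M_i<H_i\}$ and jobs of arbitrary sizes, there is a $(\lceil\sqrt n\rceil+1)$-approximate OSP mechanism.
\end{theorem}
\begin{proof}
Let $\nu=\lceil\sqrt n\rceil+1$. A descending auction that gives all jobs to a fastest machine is OSP \citep{Li17} and $n$-approximate. So we may assume $n>\nu$.

\emph{The queries.} Initially all machines are alive. Repeatedly pick an alive machine whose largest remaining type is maximum, ask whether this is her type, and remove her if it is. Stop when $\nu$ machines are alive, and let $\theta$ be the type of the last one removed. Removed machines have type at least $\theta$ and get no jobs. Alive machines have type at most $\theta$. Next, repeatedly pick an alive machine whose smallest remaining type is minimum, and ask whether this is her type. The first to say yes is the \emph{winner}. Her type $t\le\theta$ is the smallest in the profile.

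\emph{The allocation.} Let $T(t)$ be the least $T$ such that
\begin{enumerate}
\item[(a)] the jobs larger than $T/\theta$ have total size at most $\nu T/t$, and
\item[(b)] $W_m\le\nu T/t+(n-\nu)T/\theta$.
\end{enumerate}
The value $\OPT$ satisfies both conditions, so $T(t)\le\OPT$. If $t'>t$, then $T(t)t'/t$ satisfies both conditions for $t'$. Hence $T(t)/t$ is nonincreasing in $t$.

The winner gets the longest prefix of the jobs $1,\dots,m$ whose total size is at most $\nu T(t)/t$. Her load $g(t)$ is nonincreasing in $t$, and she finishes by time $\nu T(t)$. Suppose that some jobs remain, and let $y=T(t)/\theta$. By (a), each of them has size at most $y$. So
\[
g(t)>\nu T(t)/t-y\ge(\nu-1)y,
\]
and by (b) the remaining jobs have total size below $(n-\nu+1)y$. We give them one by one to a least loaded machine among the other $\nu-1$ alive ones. The resulting loads are at most
\[
\frac{(n-\nu+1)y}{\nu-1}+y=\frac{ny}{\nu-1}\le(\nu-1)y<g(t).
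\]
These machines finish by time $(\nu-1)T(t)$. The schedule is thus $\nu$-approximate.

\emph{Incentives.} A yes to a descending query gives load $0$. A yes to an ascending query about type $t$ gives load $g(t)$, while a no gives at most $g(t')\le g(t)$, where $t'\ge t$ is the type of the eventual winner. So each query splits a current domain into smaller and larger types, and every load on the former side is at least every load on the latter. Pay machine $i$ the amount $M_i$ per unit of load. Then type $L_i$ prefers larger loads, type $H_i$ prefers smaller loads, and type $M_i$ is indifferent. This gives \eqref{eq:osp}.
\end{proof}

\begin{corollary}\label{cor:three}
For every $n$ and every common domain $\{L<M<H\}$, the best guarantee of OSP mechanisms is
\[
\Theta\left(\min\left\{\sqrt n,\ \sqrt{H/M},\ \frac{M/L}{\ln(2M/L)}\right\}\right).
\]
\end{corollary}
\begin{proof}
The two cuts have widths $(1,H/M)$ and $(M/L,1)$. By Lemma~\ref{lem:kappa}, both $\kappa$ and $\hat\kappa$ have the order of the smaller of the last two terms. Now apply Theorems~\ref{thm:main} and~\ref{thm:three}.
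\end{proof}

\subsection{Domains without large gaps}

\begin{corollary}\label{cor:dense}
Suppose that $d_{r+1}\le2d_r$ for all $r$. Then the best guarantee of OSP mechanisms is
\[
O\big(\min\{n,\sqrt\Delta\}\big)\qquad\text{and}\qquad\Omega\Big(\min\big\{n,\ \sqrt\Delta,\ (n\Delta/\ln^2n)^{1/3}\big\}\Big).
\]
The two bounds match unless $n^2/\ln^4n<\Delta<n^2\ln^2n$, and they are always within a factor $O(\ln^{2/3}n)$.
\end{corollary}
\begin{proof}
The first cut gives $\hat\kappa=O(\sqrt\Delta)$, and a descending auction gives ratio $n$. This proves the upper bound.

For the lower bound, note that $a_rb_r=\Delta d_r/d_{r+1}\ge\Delta/2$ for all $r$. So $\Phi(x)\le2x^2/\Delta$ and $\kappa\ge\sqrt{\Delta/2}$. Also $\Gamma\le\log_2\Delta$, because $z-1\le\log_2z$ on $[1,2]$. Let $R$ be $\varepsilon$ times the minimum in the lower bound, for a small absolute constant $\varepsilon\le1/2$. We may assume $R\ge1$. Let $\sigma$ be the smallest possible speed that is at least $R^2/n$. Then $R\le\min\{\kappa,\sqrt{n\sigma}\}$, and Theorem~\ref{thm:lower} applies if $\sigma=1$.

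If $\sigma>1$, then $\sigma\le2R^2/n\le R\le\Delta/2$. So \eqref{eq:extra} follows from
\[
4R^3(1+\ln n)\log_2\Delta\le n\Delta .
\]
For $\Delta\le n^3$, this holds for small $\varepsilon$ because $R^3\le\varepsilon^3n\Delta/\ln^2n$. For $\Delta>n^3$, it holds because $R\le\varepsilon n$ makes the left side $O(\varepsilon^3n\Delta^{2/3}\ln^2\Delta)$. Theorem~\ref{thm:lower} applies again. The last sentence of the statement follows by comparing the three terms.
\end{proof}

\subsection{The easiest and the hardest domains}

\begin{corollary}\label{cor:const}
A family of finite common domains admits a guarantee bounded uniformly over the family and over $n$ if and only if there is a constant $C$ such that every domain in the family has a cut with $a_r,b_r\le C$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:kappa}, the guarantee is bounded exactly when $\hat\kappa$ is. Lemma~\ref{lem:kappa} also shows that $\kappa_{\{r\}}$ is $\Omega(\sqrt{a_rb_r})$ and $O(a_r+\sqrt{a_rb_r})$.
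\end{proof}

\begin{corollary}\label{cor:k}
Fix $k\ge3$, and let $\Delta$ be large and $n\ge\Delta$. On the worst common domain with $k$ values and spread $\Delta$, the best guarantee is $\Theta(x)$, where $x=(\Delta^{k-2}/\ln\Delta)^{1/(2k-3)}$. The hidden constants depend on $k$.
\end{corollary}
\begin{proof}
Since $x\le\sqrt n$ and $\kappa\le\hat\kappa\le(k-1)\kappa$, it suffices to show that the worst value of $\hat\kappa$ is $\Theta(x)$. Let $\gamma=\Delta/x^2$. Then $\gamma^{k-2}=x\ln\Delta<\Delta$ and $\gamma\ge\ln\Delta$. Also $\ln x=\Theta(\ln\Delta)$.

Suppose that some $r\le k-2$ has $d_{r+1}/d_r\ge\gamma$. The first such $r$ has $a_r\le\gamma^{k-3}\le x$ and $a_rb_r\le x^2$. If there is no such $r$, the last cut has $a_{k-1}\le x\ln\Delta$ and $b_{k-1}=1$. In both cases Lemma~\ref{lem:kappa} gives $\hat\kappa=O(x)$.

Conversely, let $d_{r+1}/d_r=\gamma$ for all $r\le k-2$. These cuts have $a_rb_r=x^2$, and the last cut has widths $(x\ln\Delta,1)$. Lemma~\ref{lem:kappa} gives $\hat\kappa=\Omega(x)$.
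\end{proof}

\section{Conclusions}

The cost of obvious strategyproofness in scheduling depends on where the gaps of the domain lie, and the number of types is only a rough proxy for this. With identical jobs and enough machines, the number $\kappa(D)$ captures this cost up to an absolute constant.

Several questions remain open. We do not know the best guarantee for general domains with at least four values when $n<\kappa(D)^2$; Theorem~\ref{thm:lower} gives a partial answer there. For arbitrary jobs, a doubly logarithmic factor may separate our bounds. It would also be interesting to find an analogue of $\kappa$ for machines with different domains.

\appendix

\section{Postponed proof about the parameter $\kappa$}\label{apx}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
For a single cut, $\Phi_{\{r\}}(x)=\frac x{a_r}\ln(1+x/b_r)$. So $z=\kappa_{\{r\}}/b_r$ solves $z\ln(1+z)=y$, where $y=a_r/b_r$. For $y\le1$ this gives $z=\Theta(\sqrt y)$, and for $y\ge1$ it gives $z=\Theta(y/\ln(1+y))$. In both ranges $z=\Theta(y/\ln(1+\sqrt y))$, which is the first claim.

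Since $\Phi\ge\Phi_{\{r\}}$ for all $r$, we have $\kappa\le\hat\kappa$. Let $x=\hat\kappa$. By \eqref{eq:scale}, $x/\kappa\le\Phi(x)$. Every cut has $\Phi_{\{r\}}(x)\le1$, and so $\Phi(x)\le\sum_r\Phi_{\{r\}}(x)\le k-1$.

The inequality $\Phi_{\{r\}}(x)\le1$ also says that $a_r\ge x\ln(1+x/b_r)$. The function $y\mapsto y\ln(1+x/y)$ is increasing and $b_r\ge1$. Hence, for all $v\ge0$,
\[
a_r(v+b_r)\ \ge\ x(v+b_r)\ln\Big(1+\frac x{v+b_r}\Big)\ \ge\ x(v+1)\ln\Big(1+\frac x{v+1}\Big).
\]
Substituting $z=x/(v+1)$ and using $x\ge1$, we obtain
\[
\frac x\kappa\le\Phi(x)\le\int_{1/2}^{x}\frac{dz}{z\ln(1+z)}=O(\ln\ln(3x)).
\]
In particular $x=O(\kappa^2)$, so the right side is $O(\ln\ln(3\kappa))$.
\end{proof}

\end{document}
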